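# Smooth problems with prescribed higher-order variational sets and the limits of optimality conditions for proper efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether optimality conditions expressed by higher-order variational sets can be improved by assuming smooth data. The objective and constraint spaces have finite total dimension $p\ge2$ and are ordered by closed pointed convex cones with nonempty interiors. At a given point, every set-valued problem has the same variational sets of type 1, of all orders, as a single-valued $C^k$ problem in $k(p-1)$ variables, and also as a quartic polynomial problem on $\ell^2$. The sets are those of the profile mappings, and both smooth problems inherit local proper efficiency. Hence a necessary condition in these sets which holds in either smooth class holds for all set-valued problems. For $p\ge3$, a single Lipschitz example shows that neither the number $k(p-1)$ nor the degree four can be lowered. Under continuity-type assumptions, and with one more variable in the $C^k$ case, sets of type 2 and sufficient conditions are covered as well.

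**Key words** Higher-order variational sets · Set-valued vector optimization · Local Henig-proper efficiency · Local λ-proper efficiency · Smooth models · Lower bounds

**Mathematics Subject Classification** 49J52 · 49J53 · 90C29 · 90C46

## 1 Introduction

An optimality condition can use only the information retained by the local approximation in which it is written. Approximations of arbitrary order go back to Hoffmann and Kornstaedt (1978), and the corresponding derivatives of set-valued mappings are treated in Aubin and Frankowska (1990). For later work on higher-order tangent sets see Penot (2017) and Gorokhovik (2022).

Khanh and Tuan (2008a, 2008b) replaced derivatives by variational sets of two types, in which the decision variable may approach the reference point at any rate. In Khanh and Tuan (2008b) these sets give necessary conditions, sufficient conditions and multiplier rules for local Henig-proper and local λ-proper efficiency. A calculus was developed in Anh et al. (2011), and global conditions based on radial sets in Anh and Khanh (2014).

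The necessary conditions of Khanh and Tuan assume almost nothing about the mappings. One might therefore expect stronger statements for smooth single-valued data, such as convexity of the sets or multipliers which do not depend on the direction. Our first aim is to find smooth classes in which no such improvement exists. Let $p$ be the total dimension of the objective and constraint spaces.

- If $n\ge k(p-1)$, the type 1 sets of any problem are those of a $C^k$ problem on $\mathbb R^n$ which inherits local proper efficiency (Theorem 1).
- The same holds with a continuous polynomial of degree four on $\ell^2$ (Theorem 2).

Our second aim is to prove that both thresholds are exact for $p\ge3$. We construct one Lipschitz problem whose type 1 sets cannot be reproduced by $C^k$ data in fewer than $k(p-1)$ variables, nor by cubic data on any normed space (Theorem 3). The first obstruction needs high orders. For $n=k(p-1)-1$, it first appears at an order between $k(p-1)$ and $5k(p-1)+2$.

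We know of no earlier result on realizing variational sets of all orders. The nearest first-order result concerns prescribed tangent cones of real algebraic sets (Ferrarotti et al. 2000). Our tools come mainly from the theory of critical values. Lemma 2 adapts the Cantor-type construction of Whitney (1935). Theorem 2 builds on the cubic counterexamples to Sard's theorem of Kupka (1965) and Bates and Moreira (2001); see also Lerario et al. (2024). Lemma 3 is a known type of estimate, proved by the method of Yomdin (1983, 1985); much more general versions are in Buhovsky et al. (2022).

Such estimates do not give Theorem 3 directly. Variational sets are upper limits, so a competing mapping need not take any prescribed nonzero value and may choose its own scales. We remove this freedom by combining Baire's theorem with the pairwise independence argument of doubly metric Diophantine approximation (Cassels 1957).

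Section 2 recalls variational sets and introduces models. Section 3 contains the two constructions, their consequences for optimality conditions, and the lower bounds. We close this section with the notation.

Throughout, $X$ is a real normed space, and $Y\ne\{0\}$ and $Z$ are finite-dimensional. The cones $C\subseteq Y$ and $D\subseteq Z$ are closed, convex and pointed, with nonempty interiors. The unconstrained case $Z=\{0\}$ is allowed. Put
$$E=Y\times Z,\qquad K=C\times D,\qquad p=\dim E\ge2,\qquad d=p-1 .$$
Fix $e\in\operatorname{int}K$ and a linear form $h$ which is positive on $K\setminus\{0\}$, with $h(e)=1$. We write $w=(\xi,h)\in\mathbb R^d\times\mathbb R$ for points of $E$, so that $e=(0,1)$. The norm $|\cdot|$ on coordinate spaces is the maximum norm. After scaling $\xi$, there is $\Lambda\ge1$ with
$$\{(\xi,h)\mid |\xi|\le h\}\subseteq K\subseteq\{(\xi,h)\mid |\xi|\le\Lambda h\}. \tag{1}$$
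In particular,
$$w+2|w|e\in K\qquad\text{for all } w\in E. \tag{2}$$
The closed unit ball of $X$ is $B_X$, and $\mathbf 1=(1,\dots,1)$. The letters $k,m,n$ denote positive integers. The letter $c$ denotes positive constants which are independent of the running indices.

## 2 Variational sets and models of a problem

For $S\subseteq X$, $F:S\to2^Y$ and $G:S\to2^Z$, consider
$$\text{(P)}\qquad \min F(x),\quad\text{s.t. } x\in S,\ G(x)\cap-D\ne\emptyset .$$
Let $A$ be the feasible set. A problem always comes with a reference point $x_0\in A$ and values $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap-D$. We take $x_0=0$ and put
$$\Phi(x)=F(x)\times G(x)-(y_0,z_0)$$
for $x\in S$, and $\Phi(x)=\emptyset$ otherwise. The next two definitions are those used in Khanh and Tuan (2008b).

**Definition 1** (a) (Henig 1982) *The pair $(x_0,y_0)$ is locally Henig-properly efficient if*
$$(F(A\cap U)-y_0)\cap-H=\{0\}$$
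*for some neighborhood $U$ of $x_0$ and some pointed convex cone $H$ with $C\setminus\{0\}\subseteq\operatorname{int}H$.*

(b) *Let $\lambda\ne0$ be a linear form which is nonnegative on $C$. The pair is locally λ-properly efficient if $\lambda\ge0$ on $F(A\cap U)-y_0$ for some such $U$.*

The cone $C$ has a compact base. With respect to such a base, local strong Henig-proper efficiency coincides with (a).

**Definition 2** *The variational sets of types 1 and 2 of the profile mapping $\Phi+K$ are*
$$V^m(u_1,\dots,u_{m-1})=\limsup_{x\to0,\ t\to0^+}t^{-m}\big(\Phi(x)+K-tu_1-\dots-t^{m-1}u_{m-1}\big),$$
$$W^m(u_1,\dots,u_{m-1})=\limsup_{x\to0,\ t\to0^+}t^{1-m}\big(\operatorname{cone}_+(\Phi(x)+K)-u_1-\dots-t^{m-2}u_{m-1}\big).$$

Here $\operatorname{cone}_+$ denotes the set of positive multiples. The limits are sequential Painlevé–Kuratowski upper limits, and $x=0$ is allowed. We call these sets the variational sets of the problem, or of $\Phi$.

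A polynomial $\gamma(t)=tu_1+\dots+t^mu_m$ is an *$m$-arc* of $\Phi$ if $u_m\in V^m(u_1,\dots,u_{m-1})$. Its coefficients may vanish. A *local upper image* of $\Phi$ is a set $\Phi(U)+K$, where $U$ is a neighborhood of $0$. Given a decreasing base $(U_i)$ of neighborhoods, we write
$$M_i=\Phi(U_i)+K .$$

**Lemma 1** (a) *The polynomial $\gamma$ is an $m$-arc of $\Phi$ if and only if, for all $i$ and all $\varepsilon>0$, there are arbitrarily small $t>0$ with $\gamma(t)+\varepsilon t^me\in M_i$.*

(b) *Suppose that each $\operatorname{cl}M_i$ contains a local upper image of a second mapping $\Psi$. Then each variational set of $\Psi$, of either type, is contained in the corresponding set of $\Phi$.*

*Proof* (a) Being an $m$-arc means that there are $x_\nu\to0$, $t_\nu\to0^+$ and $w_\nu\in\Phi(x_\nu)+K$ with $w_\nu=\gamma(t_\nu)+o(t_\nu^m)$. By (2), we then have $\gamma(t_\nu)+\varepsilon t_\nu^me\in w_\nu+K$ for large $\nu$. For the converse take $\varepsilon=1/i$ and $t<1/i$.

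(b) The points $w_\nu\in\Psi(x_\nu)+K$ of a defining sequence eventually lie in sets $\operatorname{cl}M_{i_\nu}$ with $i_\nu\to\infty$. Replace them by points of $M_{i_\nu}$ which are so close that the limit is unchanged. □

**Definition 3** *Let $X'$ be a normed space and let $\varphi:X'\to E$ be single-valued, with $\varphi(0)=0$. We identify $\varphi$ with the problem on $X'$ whose data are $(y_0,z_0)+\varphi$.*

(a) *$\varphi$ is a model of order $m$ of* (P) *if the two problems have the same variational sets of type 1, in all directions, up to order $m$. It is a model if this holds for every $m$.*

(b) *$\varphi$ is subordinate if each $M_i$ contains a local upper image of $\varphi$.*

(c) *A model is complete if the sets of type 2 also agree and, for every $\lambda$, each property in Definition 1 holds for both problems or for neither.*

**Proposition 1** *A subordinate $\varphi$ inherits local Henig-proper efficiency and local λ-proper efficiency from* (P).

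*Proof* In Definition 1(a) we may replace $H$ by $\{0\}\cup\operatorname{int}H$. Each property then says that some $\Phi(U)$ misses a set of the form
$$O=(-\operatorname{int}H)\times(-D-z_0)\qquad\text{or}\qquad O=\{\lambda<0\}\times(-D-z_0). \tag{3}$$
Since $O-K\subseteq O$, this is equivalent to $(\Phi(U)+K)\cap O=\emptyset$. That property passes to a subordinate mapping. □

**Definition 4** *Problem* (P) *is localized if $(U_i)$ can be chosen so that $M_i=R_i+K$ with $R_i\subseteq2^{-i}B_E$. It is compactly localized if the $R_i$ can also be chosen compact.*

A problem is localized if $\Phi(0)=\{0\}$ and $\Phi$ is upper semicontinuous at $0$. It is compactly localized if, in addition, $\Phi$ has closed graph and $\dim X<\infty$. This includes all continuous single-valued problems on closed subsets of finite-dimensional spaces.

**Remark 1** Some such assumption is needed for type 2. A continuous $\varphi$ has $V^1=W^1$. Indeed, a limit of $\tau_\nu(\varphi(x_\nu)+k_\nu)$ with $k_\nu\in K$ lies in $V^1$ if $(\tau_\nu)$ is unbounded, and in $K\subseteq V^1$ otherwise. But if $w\ne0$ and $h(w)=0$, the constant mapping $\Phi(x)=\{0,w\}$ has $V^1=K$ and $w\in W^1\setminus K$.

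## 3 Smooth models and optimality conditions for local proper efficiency

### 3.1 Models of class $C^k$

We need smooth mappings which visit many points of a Lipschitz graph without leaving the upper image of those points and the origin.

**Lemma 2** *Let $\psi$ be 1-Lipschitz on $[-r,r]^d$, with $|\psi|\le2r$, and let $L\in\{1,2,\dots,\infty\}$. Let $T$ consist of $0$ and the graph of $\psi$ over the grid*
$$\{-r+2^{1-L}r\nu\mid \nu=0,\dots,2^L-1\}^d ,$$
*or over the whole cube if $L=\infty$. Suppose that*
$$\sigma=r\sum_{a=0}^{dL}(a+1)^{2k}\,2^{a(k/n-1/d)}<\infty .$$
*Then there is a $C^k$ mapping $g:\mathbb R^n\to E$, vanishing outside $(0,1)^n$, such that*
$$\|g\|_{C^k}\le c\sigma,\qquad T\subseteq g(\mathbb R^n)\subseteq T+K .$$
*The constant depends only on $n$ and $k$.*

*Proof* Consider finite binary words $v$ of length $a\le dL$. Pad $v$ with zeros and distribute its letters cyclically as the binary digits of the $d$ coordinates of $(\xi_v+r\mathbf 1)/2r$. This defines $\xi_v$. Put $w_v=(\xi_v,\psi(\xi_v))$ and $\Delta_v=w_v-w_{v^-}$, where $v^-$ is $v$ without its last letter. For the empty word put $w_{v^-}=0$. Then $|\Delta_v|\le2r2^{-a/d}$.

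We attach boxes $I_v\subseteq\mathbb R^n$ to the words, starting with $[0,1]^n$. For $v$ of length $a$, shrink $I_v$ about its center by the factor $1-(a+2)^{-2}$ to obtain $I_v'$. Bisect $I_v'$ to obtain $I_{v0}$ and $I_{v1}$, using the coordinate directions cyclically. The product of all the shrinking factors is $1/2$, so the sides of $I_v$ are at least $2^{-a/n}/4$.

Choose a smooth $\chi_v:\mathbb R^n\to[0,1]$ which is supported in $\operatorname{int}I_v$ and equals $1$ on $I_v'$. Its derivatives of order $l\le k$ can be bounded by $c((a+1)^22^{a/n})^l$. Define
$$g=\sum_v\Big(\chi_v\Delta_v+4\chi_v(1-\chi_v)|\Delta_v|e\Big).$$
Terms with words of equal length have disjoint supports. Summed by length, the series therefore converges in $C^k$, with norm at most $c\sigma$.

The words with $x\in\operatorname{int}I_v$ form a branch of the binary tree, and $\chi_v(x)=1$ for all but the last of them. If the branch is infinite, then $g(x)=\lim w_v\in T$. If it ends at $v$, put $\chi=\chi_v(x)$. Then
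$$g(x)=w_{v^-}+\chi\big(\Delta_v+4(1-\chi)|\Delta_v|e\big)=w_v+(1-\chi)\big(-\Delta_v+4\chi|\Delta_v|e\big).$$
By (2), this point lies in $w_{v^-}+K$ if $\chi\le1/2$, and in $w_v+K$ otherwise.

Finally, $g=w_v$ at the corners of $I_v'$. The image of $g$ is compact, so it contains $T$. □

**Theorem 1** (a) *If $n\ge k(p-1)$, every problem* (P) *has a subordinate $C^k$ model on $\mathbb R^n$.*

(b) *If $n>k(p-1)(1-1/m)$, every problem has a subordinate $C^k$ model of order $m$ on $\mathbb R^n$.*

(c) *If $n>k(p-1)$, every compactly localized problem has a complete $C^k$ model on $\mathbb R^n$.*

*Proof* Suppose that mappings $g_i$ vanish outside $(0,1)^n$ and that their $C^k$ norms decay geometrically. Then
$$\varphi(x)=\sum_i g_i\big(i(i+1)x-i\mathbf 1\big) \tag{4}$$
is of class $C^k$, and $\varphi(0)=0$. Its $i$th term is supported in $[1/(i+1),1/i]^n$. Hence
$$M_i':=\varphi(i^{-1}B_{\mathbb R^n})+K=\bigcup_{i'\ge i}\big(g_{i'}(\mathbb R^n)+K\big). \tag{5}$$

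(a) and (b). Suppose first that $0\in\operatorname{int}M_i$ for all $i$. Choose $0<\varepsilon_i\le2^{-i}$ with $-\varepsilon_ie\in M_i$. Put $g_i=-\varepsilon_i\chi e$, where $\chi$ is a fixed smooth bump in $(0,1)^n$ with range $[0,1]$. Then $\varphi$ is subordinate. All local upper images of both problems are neighborhoods of $0$, so all their variational sets equal $E$.

Otherwise we may assume that $0\notin\operatorname{int}M_i$ for all $i$. Put
$$\psi_i(\xi)=\inf\{h\mid(\xi,h)\in M_i\}.$$
We have $0\in M_i=M_i+K$. By (1), $\psi_i$ is therefore 1-Lipschitz, $\psi_i(0)=0$, and
$$\{h>\psi_i(\xi)\}\subseteq M_i\subseteq\{h\ge\psi_i(\xi)\}.$$

In (a) let $L_j=j^2$. In (b) we may assume $n<kd$, and we let $L_j=(m-1)j+\lceil\sqrt j\,\rceil$. Put $\eta_j=2^{1-j-L_j}$. For $j\ge i$, apply Lemma 2 with $r=2^{-j}$, $L=L_j$ and $\psi=\psi_i+\eta_j$. We obtain sets $T_{ij}\subseteq M_i$ and mappings $g_{ij}$. In the two cases their norms are at most
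$$c\,j^{4k+2}2^{-j}\qquad\text{and}\qquad c\,j^{2k+1}2^{-j+L_j(kd/n-1)} .$$
Both bounds decay geometrically, because the hypothesis of (b) says that $(m-1)(kd/n-1)<1$.

For each $i$, assemble the $g_{ij}$, $j\ge i$, into a mapping $g_i$ by formula (4), with summation index $j$. The norms of the $g_i$ again decay geometrically, so (4) assembles them into $\varphi$. By (5),
$$T_{ij}+K\subseteq M_i'\subseteq M_i\qquad(j\ge i).$$
Thus $\varphi$ is subordinate, and each of its arcs is an arc of $\Phi$.

Conversely, let $w=(\xi,h)\in M_i$ satisfy $2^{-j-1}<|w|\le2^{-j}$ with $j\ge i$. There is a grid point $\xi'$ with $|\xi-\xi'|\le\eta_j$, and $h\ge\psi_i(\xi')-\eta_j$. By (1),
$$w+3\eta_je\in(\xi',\psi_i(\xi')+\eta_j)+K\subseteq M_i' .$$
As $w\to0$ we have $\eta_j=o(|w|^l)$, for every $l$ in (a) and for $l\le m$ in (b). For an $l$-arc $\gamma$ and small $t$, the relation $\gamma(t)+\varepsilon t^le\in M_i$ therefore implies $\gamma(t)+2\varepsilon t^le\in M_i'$. This is also true when the first point is $0$. By Lemma 1(a), $\gamma$ is an $l$-arc of $\varphi$.

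(c) Now $M_i=R_i+K$ is closed and contained in $\{h\ge-2^{-i}\}$. The function $\psi_i$ is again 1-Lipschitz, and $|\psi_i(\xi)|\le2^{-i}$ for $|\xi|\le2^{-i}$. Apply Lemma 2 with $r=2^{-i}$, $L=\infty$ and $\psi=\psi_i$. Since $k/n<1/d$, we obtain $\|g_i\|_{C^k}\le c2^{-i}$.

The resulting set $T_i$ satisfies $T_i\subseteq M_i$ and $R_i\subseteq T_i+K$. Hence $M_i'=M_i$ for all $i$. Lemma 1(b) and the proof of Proposition 1 now apply in both directions. □

### 3.2 Polynomial models

**Theorem 2** *Every problem* (P) *has a subordinate model which is a continuous polynomial of degree four on $\ell^2$. If* (P) *is localized, this model can be chosen complete.*

*Proof* If (P) is localized, take $(U_i)$ as in Definition 4. Choose a countable dense subset $T_i$ of $M_i\cap2^{-i}B_E$. Choose it so that it also contains a dense subset of
$$M_i\cap2^{-i}B_E\cap\big(Y\times(-D-z_0)\big).$$
Enumerate the pairs $(i,w)$ with $w\in T_i$ as $(i_\nu,w_\nu)$. Put $\varepsilon_\nu=2^{-i_\nu/4}$, so that $|w_\nu|\le\varepsilon_\nu^4$. With $\beta(s)=3s^2-2s^3$, define
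$$\Pi(x)=\sum_\nu x_\nu^2(x_\nu-\varepsilon_\nu)^2+\sum_{\nu\ne\nu'}x_\nu^2x_{\nu'}^2,\qquad \varphi(x)=\sum_\nu\beta(x_\nu/\varepsilon_\nu)w_\nu+32\,\Pi(x)e .$$
The coefficients are bounded, and $\varphi$ is a continuous polynomial of degree four on $\ell^2$. At $\varepsilon_\nu$ times the $\nu$th unit vector, its value is $w_\nu$. Hence
$$T_i\subseteq\varphi(2^{-i/4}B_{\ell^2}). \tag{6}$$

Put $\omega(s)=s^2(s-1)^2$. For $s\le1/2$ we have $|\beta(s)|\le8\omega(s)$. Since $1-\beta(s)=\beta(1-s)$, we also have $|1-\beta(s)|\le8\omega(s)$ for $s\ge1/2$. Consequently $|\beta(s)|\le8\omega(s)+16s^4$ for all $s$.

Given $x$, choose $\nu$ with $|x_\nu|$ maximal. Apply the last inequality to every $\nu'\ne\nu$, using $x_{\nu'}^4\le x_{\nu'}^2x_\nu^2$. The first sum in $\varphi(x)$ is then within $16\Pi(x)$ of $0$ if $x_\nu\le\varepsilon_\nu/2$, and within $16\Pi(x)$ of $w_\nu$ otherwise. By (2), either $\varphi(x)\in K$, or $\varphi(x)\in w_\nu+K$ with $\varepsilon_\nu\le2\|x\|$. Thus
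$$\varphi(2^{-1-i/4}B_{\ell^2})\subseteq M_i ,$$
so $\varphi$ is subordinate.

Conversely, every sufficiently small point of $M_i$ lies in $\operatorname{cl}T_i$. By (2), (6) and Lemma 1(a), every arc of $\Phi$ is an arc of $\varphi$. So $\varphi$ is a model.

If (P) is localized, then $M_i\subseteq\operatorname{cl}(T_i+K)$, and Lemma 1(b) gives equality of the sets of type 2. If $M_i$ meets a set $O$ from (3), then so does $R_i$. So does $T_i$, because $O$ is relatively open in $Y\times(-D-z_0)$. Together with (6) and Proposition 1, this proves completeness. □

### 3.3 Consequences for optimality conditions

By a *condition* we mean any property of the family of all variational sets of a problem. It may also refer to $C$, $D$, $z_0$ and $\lambda$. It is *of type 1* if it does not involve the sets $W^m$. Thus a condition may concern separation, convexity, nonemptiness or the existence of multipliers.

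**Corollary 1** *Fix one of the two notions of local proper efficiency.*

(a) *Let $n\ge k(p-1)$. A condition of type 1 which is necessary for all single-valued $C^k$ problems on $\mathbb R^n$ is necessary for all problems* (P). *The same holds with continuous quartic problems on $\ell^2$ in place of $C^k$ problems.*

(b) *Let $n>k(p-1)$. A condition which is necessary (sufficient) for all single-valued $C^k$ problems on $\mathbb R^n$ is necessary (sufficient) for all compactly localized problems.*

(c) *A condition which is necessary (sufficient) for all continuous quartic problems on $\ell^2$ is necessary (sufficient) for all localized problems.*

*Proof* Apply the condition to a model given by Theorem 1 or 2. In (a), use Proposition 1. □

**Example 1** Let $Z=\{0\}$ and $p\ge3$. Take the circular cone $H=\{\|\xi\|_2\le p\Lambda h\}$, and let $F(x)=Y\setminus(-\operatorname{int}H)$ for all $x$, with $y_0=0$. Theorem 1(b), with $m=n=1$, gives a $C^k$ curve which is locally Henig-properly efficient for the cone $\{0\}\cup\operatorname{int}H$ and has
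$$V^1=Y\setminus(-\operatorname{int}H).$$
This is the largest set allowed by the first-order condition of Khanh and Tuan (2008b). Their multiplier rule assigns to each $y\in V^1$ a nonzero linear form which is nonnegative on $H$ and at $y$. For $0\ne y\in-\operatorname{bd}H$, this form must support $H$ at $-y$. For this cone, no countable family of multipliers serves all directions, even though the problem is smooth and has one variable.

### 3.4 Lower bounds

We first prove the form of Yomdin's estimate that we need.

**Lemma 3** *Let $f$ be a real $C^k$ function near a compact cube $I\subseteq\mathbb R^n$, and let $0<\beta\le1$. Let $\Omega_1,\dots,\Omega_N$ be disjoint relatively open subsets of $I$. Suppose that each $\Omega_\nu$ contains a point $x_\nu$ such that $f\ge f(x_\nu)+\beta$ on the relative boundary of $\Omega_\nu$. Then $N\le c\beta^{-n/k}$, where $c$ depends only on $f$, $I$ and $k$.*

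*Proof* By Taylor's formula, $I$ can be divided into at most $c\beta^{-n/k}$ cubes $I'$, on each of which $|f-P|<\beta/3$ for a polynomial $P$ of degree at most $k$.

If $x_\nu\in I'$, let $x_\nu'$ minimize $P$ on $I'\cap\operatorname{cl}\Omega_\nu$. On the part of the relative boundary of $\Omega_\nu$ in $I'$ we have $P>P(x_\nu')$. So $x_\nu'\in\Omega_\nu$, and it is a critical point of the restriction of $P$ to the open face of $I'$ which contains it.

These critical sets are semialgebraic of bounded complexity. Their number of connected components is therefore bounded in terms of $n$ and $k$ (Bochnak et al. 1998). By Sard's theorem, $P$ is constant on each component. The component of $x_\nu'$ thus misses the relative boundary of $\Omega_\nu$ and lies in $\Omega_\nu$. Hence each $I'$ contains a bounded number of the points $x_\nu$. □

**Theorem 3** *Let $p\ge3$. There is a single-valued Lipschitz problem on $\mathbb R^{p-1}$, with $(y_0,z_0)=(0,0)$, whose reference pair is Henig-properly efficient and λ-properly efficient for some $\lambda$, and which has the following properties.*

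(a) *For all integers $k\ge1$ and $b\ge2$, a $C^k$ model of order $b(p-1)+2$ on $\mathbb R^n$ can exist only if*
$$n\ge k\Big(p-1-\frac{2p-1}{b(p-2)+3}\Big). \tag{7}$$
*In particular, a $C^k$ model of order $5k(p-1)+2$ requires $n\ge k(p-1)$, and there is no $C^\infty$ model on any $\mathbb R^n$.*

(b) *No polynomial of degree at most three, on any normed space, is a model of order $2p$.*

*The models in* (a) *and* (b) *are not assumed to be subordinate or efficient.*

*Proof* The example is built from lattices in the hyperplane $h=0$. Almost every parabola in a certain family is an arc, while many parabolas in two special subfamilies are not. The first fact makes a model visit many lattice points. The second makes it rise between the visits.

*Step 1. The example.* Put $q=p-2$ and write $w=(r,\zeta,h)\in\mathbb R\times\mathbb R^q\times\mathbb R$. For $j\ge b\ge2$ let
$$r_j=2^{-j!},\qquad s_{bj}=2^{-j}r_j^{bq+1},\qquad Q_b=[2b,2b+1]^q,$$
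$$\mathcal L_{bj}=\{(r,r\eta,0)\mid r\in s_{bj}\mathbb Z\cap[r_j,2r_j),\ \eta\in s_{bj}\mathbb Z^q\cap Q_b\}.$$
The union $\mathcal L$ of these sets and $\{0\}$ is compact. By (1), $\mathcal L+K$ is the epigraph of a 1-Lipschitz function $\psi\ge0$ on $\mathbb R^d$, with $\psi(0)=0$. Define
$$\Phi(\xi)=(F(\xi),G(\xi))=(\xi,\psi(\xi)).$$
Every local upper image of $\Phi$ coincides with $\mathcal L+K$ near $0$.

Put $\lambda(y)=h(y,0)$. For feasible $\xi$ we have $\lambda(F(\xi))\ge-h(0,G(\xi))\ge0$. This proves λ-proper efficiency, and also Henig-proper efficiency with $H=\{0\}\cup\{\lambda>0\}$.

From now on fix $b$ and write
$$s_j=s_{bj},\qquad \mu=bq+3,\qquad m=bd+2,\qquad \delta_j=2^jr_j^{m-1},\qquad \Delta_j=2^jr_j^{\mu-1}.$$
Note that $m>\mu$. We consider only indices $j$ beyond a fixed one, so large that
$$s_{j+1}\le\delta_j^m,\qquad 100\,\delta_j\le\Delta_j,\qquad 100\,\Delta_j\le2^{-j}s_j . \tag{8}$$
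For $\nu\in\{\mu,m\}$ put
$$\Theta_j^\nu=\{\theta\in\mathbb R^q\mid\operatorname{dist}(\theta,s_j\mathbb Z^q)<2^jr_j^{\nu-1}\}.$$
A *$J$-cell* is a closed cube of the grid $s_J\mathbb Z^q$. A point $\theta$ is *$J$-remote* if $\operatorname{dist}(\theta,s_j\mathbb Z^q)\ge2\Delta_j$ for all $j\ge J$. By (8), $\sum_j(4\Delta_j/s_j)^q<1$. So the $J$-remote points have positive measure in every $J$-cell.

For $\theta,\kappa\in\mathbb R^q$, and for $w=(r,\zeta,h)$ with $r>0$, define
$$\gamma_{\theta,\kappa}(t)=(t,\,t\theta+t^2\kappa,\,0),\qquad \pi_\kappa(w)=\zeta/r-r\kappa .$$
Then $w=\gamma_{\pi_\kappa(w),\kappa}(r)+he$. The two special values of $\kappa$ are $\kappa^0=0$ and $\kappa^1=(1,0,\dots,0)$.

*Step 2. For almost all $(\theta,\kappa)\in Q_b\times[0,1]^q$, the parabola $\gamma_{\theta,\kappa}$ is an $m$-arc of $\Phi$.*

Let $(\theta,\kappa)$ be uniformly distributed. Since $1/s_j$ is an integer, the points $\theta/s_j+l\kappa$, $l\in\mathbb Z$, are uniformly distributed modulo $\mathbb Z^q$ and pairwise independent.

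There are $2^jr_j^{-bq}$ integers $l$ with $ls_j\in[r_j,2r_j)$. For each of them, the point $\theta/s_j+l\kappa$ is within $r_j^b$ of $\mathbb Z^q$ with probability $(2r_j^b)^q$. By Chebyshev's inequality, the probability that this happens for none of them is at most $2^{-j}$.

By the Borel–Cantelli lemma, almost surely and for all large $j$, there are $r\in s_j\mathbb Z\cap[r_j,2r_j)$ and $\eta\in s_j\mathbb Z^q$ with
$$|\theta+r\kappa-\eta|\le s_jr_j^b=2^{-j}r_j^{m-1}.$$
For $\theta\in\operatorname{int}Q_b$ and large $j$, the point $(r,r\eta,0)$ belongs to $\mathcal L$. Its distance from $\gamma_{\theta,\kappa}(r)$ is $o(r^m)$.

*Step 3. Let $\theta\in Q_b$, $\kappa\in\{\kappa^0,\kappa^1\}$ and $\nu\in\{\mu,m\}$. If $\gamma_{\theta,\kappa}(t)+t^\nu e$ is a $\nu$-arc of $\Phi$, then $\theta\in\Theta_j^\nu$ for infinitely many $j$.*

By Lemma 1(a) and (1), for arbitrarily small $t$ there is a point $(r,r\eta,0)\in\mathcal L$ within $2\Lambda t^\nu$ of $\gamma_{\theta,\kappa}(t)$. Then
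$$r=t+O(t^\nu),\qquad \eta=\theta+t\kappa+O(t^{\nu-1}).$$
The cubes $Q_b$ are at mutual distance at least $1$. So this point lies in $\mathcal L_{bj}$ for our fixed $b$, and $j\to\infty$ as $t\to0$. The point $\eta-r\kappa$ belongs to $s_j\mathbb Z^q$ and is within $O(r_j^{\nu-1})$ of $\theta$.

*Step 4. A uniform restriction on a model.* Let $\varphi:X'\to E$ be a model of order $m$, and put $M_i'=\varphi(i^{-1}B_{X'})+K$. Let $\Gamma_i^\nu$ be the set of $\theta$ such that
$$\gamma_{\theta,\kappa}(t)+t^\nu e\in\operatorname{int}M_i'\quad\text{for some } t\in(0,1/i)\text{ and some }\kappa\in\{\kappa^0,\kappa^1\}.$$
These sets are open and decrease with $i$. A point of $Q_b\cap\bigcap_i\Gamma_i^\nu$ gives a $\nu$-arc of $\varphi$, hence of $\Phi$. By Step 3, it lies in infinitely many $\Theta_j^\nu$.

Take a $J$-cell $Q\subseteq Q_b$. The set $\Sigma=Q\setminus\bigcup_{j\ge J}\Theta_j^\nu$ is nonempty and compact, and it misses $\bigcap_i\Gamma_i^\nu$. By Baire's theorem, some $\Gamma_i^\nu$ misses a nonempty relatively open subset of $\Sigma$.

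All the mesh sizes and radii are powers of $2$. By (8), a $j$-cell with $\Theta_j^\nu$ removed is therefore a union of $(j+1)$-cells. By induction, $Q\setminus\bigcup_{J\le j<J'}\Theta_j^\nu$ is a union of $J'$-cells. Fix a point of the relatively open subset just found, and choose such a cell $Q'$ containing it. For $J'$ large,
$$Q'\cap\Theta_j^\nu=\emptyset\quad(J\le j<J'),\qquad Q'\cap\Gamma_i^\nu\subseteq\bigcup_{j\ge J'}\Theta_j^\nu .$$

Apply this first with $\nu=m$, and then inside the resulting cell with $\nu=\mu$. Since $\Theta_j^m\subseteq\Theta_j^\mu$, we obtain, after renaming, indices $i,J$ and a $J$-cell $Q\subseteq Q_b$ such that
$$Q\cap\Gamma_i^\nu\subseteq\bigcup_{j\ge J}\Theta_j^\nu\qquad\text{for both }\nu=\mu\text{ and }\nu=m. \tag{9}$$
We fix these $i$, $J$ and $Q$.

*Step 5. Let $\theta\in\operatorname{int}Q$ be $J$-remote, and let $j$ be large, depending on $\theta$. Let $\nu\in\{\mu,m\}$ and $\kappa\in\{\kappa^0,\kappa^1\}$. If $w=(r,\zeta,h)\in M_i'$ satisfies*
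$$\delta_j\le r\le\Delta_{j-1},\qquad |\pi_\kappa(w)-\theta|\le\Delta_{j-1}/2,\qquad h\le r^\nu/2,$$
*then $\operatorname{dist}(\pi_\kappa(w),s_j\mathbb Z^q)<2^{j+1}r_j^{\nu-1}$.*

Choose a $(j+1)$-remote point $\theta'$ within $s_{j+1}$ of $\pi_\kappa(w)$. By (8), $s_{j+1}<r^{\nu-1}/2$. Hence (1) gives
$$\gamma_{\theta',\kappa}(r)+r^\nu e\in w+\operatorname{int}K .$$
Also $|\theta'-\theta|<\Delta_{j-1}$. For large $j$ it follows that $\theta'\in Q\cap\Gamma_i^\nu$.

By its choice, $\theta'$ lies in no $\Theta_{j'}^\nu$ with $j'>j$. It lies in none with $J\le j'<j$, because $\theta$ is $J$-remote. So (9) gives $\theta'\in\Theta_j^\nu$, which proves the claim.

*Step 6. Wells.* For $(\bar r,\bar\eta)\in s_j\mathbb Z\times s_j\mathbb Z^q$ with $\bar r\ge s_j$, define the open set
$$\mathcal B=\big\{w\mid r>0,\ |\pi_{\kappa'}(w)-(\bar\eta-\bar r\kappa')|<s_j/4\ \text{ for }\kappa'=\kappa^0,\kappa^1\big\},$$
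and put $\beta=(\bar r/2)^\mu/4$. On $\operatorname{cl}\mathcal B$ we have $|r-\bar r|\le s_j/2$. For fixed $j$, different lattice points give disjoint sets $\mathcal B$.

Call $(\bar r,\bar\eta)$ a *well of level $j$* if the following hold:

- $\bar r\le\Delta_{j-1}$ and $\operatorname{dist}(\bar\eta,Q_b)\le1$;
- $h\ge2\beta$ on $M_i'\cap\operatorname{bd}\mathcal B$;
- $\varphi(x)\in\mathcal B$ and $h(\varphi(x))\le\beta$ for some $x$ with $\|x\|\le1/(4i)$.

Let $\Xi$ be the set of pairs $(\theta,\kappa)$ from Step 2 for which $\theta\in\operatorname{int}Q$ is $J$-remote. It has positive measure. We claim that, for each such pair and infinitely many $j$, some well of level $j$ satisfies
$$|\theta+\bar r\kappa-\bar\eta|<6\delta_j . \tag{10}$$

Since $\gamma_{\theta,\kappa}$ is an $m$-arc of $\varphi$, there are arbitrarily small $t$ with
$$w=\gamma_{\theta,\kappa}(t)+\tfrac12t^me\in M_{4i}' .$$
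Define $j$ by $\Delta_j<4t\le\Delta_{j-1}$. Then $t>25\delta_j$, and $j\to\infty$ as $t\to0$. The points
$$\pi_{\kappa^0}(w)=\theta+t\kappa,\qquad \pi_{\kappa^1}(w)=\theta+t\kappa-t\kappa^1$$
are within $t$ of $\theta$. By Step 5 with $\nu=m$, both are at distance less than $2\delta_j$ from $s_j\mathbb Z^q$. Hence there is a lattice point $(\bar r,\bar\eta)$ with
$$|\theta+t\kappa-\bar\eta|<2\delta_j,\qquad |t-\bar r|<4\delta_j .$$
It follows that $s_j\le\bar r<1.16\,t$, that $w\in\mathcal B$, and that (10) and the first requirement for a well hold.

Every $w'=(r',\zeta',h')\in\operatorname{bd}\mathcal B$ satisfies $\delta_j\le\bar r/2\le r'\le2t$. For both special values $\kappa'$, it also satisfies
$$|\pi_{\kappa'}(w')-\theta|\le s_j/4+6\delta_j+\bar r\le2t .$$
For one of these values, $\pi_{\kappa'}(w')$ has distance $s_j/4>2\Delta_j$ from the lattice. If $w'\in M_i'$, Step 5 with $\nu=\mu$ therefore forces $h'>(r')^\mu/2\ge2\beta$. This is the second requirement.

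Finally, $h(w)=t^m/2\le\beta$ for small $t$, since $m>\mu$ and $t\le2\bar r$. Choose $x$ with $\|x\|\le1/(4i)$ and $w\in\varphi(x)+K$. The segment from $\varphi(x)$ to $w$ lies in $M_i'\cap\{h\le\beta\}$, so it misses $\operatorname{bd}\mathcal B$. Hence $\varphi(x)\in\mathcal B$. This is the third requirement, and the claim is proved.

*Step 7. There are many wells.* For one lattice point, (10) defines a subset of $Q_b\times[0,1]^q$ of measure at most $(12\delta_j)^q$. Put $\rho_j=4^{-dj}r_j$. There are at most $c\rho_js_j^{-d}$ wells of level $j$ with $\bar r<\rho_j$. Since $1-(bq+1)d+(m-1)q=0$, together they account for measure at most
$$c\rho_js_j^{-d}\delta_j^q=c2^{-j}.$$

Let $N_j$ be the number of wells of level $j$ with $\bar r\ge\rho_j$. If $\sum_jN_j\delta_j^q$ were finite, Step 6 and the Borel–Cantelli lemma would make $\Xi$ a null set. Therefore
$$N_j\ge2^{-j}\delta_j^{-q}\qquad\text{for infinitely many } j. \tag{11}$$

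*Step 8. Proof of* (a). Apply Lemma 3 to $f=h\circ\varphi$, the cube $I=i^{-1}B_{\mathbb R^n}$, and the sets $I\cap\varphi^{-1}(\mathcal B)$ given by these $N_j$ wells. By continuity, the relative boundary of each set is mapped into $M_i'\cap\operatorname{bd}\mathcal B$. Hence
$$N_j\le c\rho_j^{-\mu n/k}.$$
Combine this with (11), take logarithms and divide by $j!$. In the limit we obtain $(m-1)q\le\mu n/k$, that is,
$$n\ge k\,\frac{q(bd+1)}{bq+3}=k\Big(d-\frac{2d+1}{bq+3}\Big).$$
This is (7). For $b=5k$ we have $k(2d+1)=k(2q+3)<bq+3$. So $n>kd-1$, and hence $n\ge kd$. A $C^\infty$ model would satisfy this for every $k$, which is impossible.

*Step 9. Proof of* (b). Take $b=2$, so that $m=2p$, and suppose that $\varphi$ has degree at most three. The wells counted in (11) satisfy $\bar r\to0$ and $s_j/\bar r\to0$ as $j\to\infty$. Choose two of them, of large levels $j<j'$, with $\bar r'\le\bar r/8$. Their sets $\mathcal B$ and $\mathcal B'$ are disjoint. Let $x$ and $x'$ be the corresponding points of $X'$, and put
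$$w(\tau)=\varphi((1-\tau)x+\tau x').$$
Then $w(\tau)\in M_i'$ for $-1\le\tau\le2$.

The first coordinate of $w(\tau)$ is a polynomial of degree at most three, with oscillation at least $\bar r/4$ on $[0,1]$. All norms on such polynomials modulo constants are equivalent. So its oscillation on each of $[-1,0]$ and $[1,2]$ is at least $c\bar r$, which exceeds $s_j$ and $s_{j'}$ for large $j$.

Within $[-1,2]$, the curve therefore leaves $\mathcal B$ on both sides of $0$, and leaves $\mathcal B'$ on both sides of $1$. By the definition of a well, $h(w(\tau))$ is nonconstant and has a local minimum in each of two disjoint open intervals. A polynomial of degree at most three cannot have this property. □

Theorems 1–3 give the exact thresholds.

**Corollary 2** *Let $p\ge3$.*

(a) *Every problem has a $C^k$ model on $\mathbb R^n$ if and only if $n\ge k(p-1)$.*

(b) *The least degree for which every problem has a polynomial model on $\ell^2$ is four.*

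(c) *Let $n=k(p-1)-1$. The least $m$ for which some problem has no $C^k$ model of order $m$ on $\mathbb R^n$ satisfies*
$$k(p-1)\le m\le5k(p-1)+2 .$$

*Proof* Only the left inequality in (c) needs a comment. If $m<k(p-1)$, then $n>k(p-1)(1-1/m)$, so Theorem 1(b) applies. □

**Remark 2** (i) For $p\ge3$, Corollary 1(a) fails below either threshold. Every problem in the smaller smooth class has type 1 sets different from those in Theorem 3, and this property fails at a properly efficient pair of a Lipschitz problem. The restriction holds at inefficient points too, so it does not itself reject further candidates. We do not know whether a condition which does so exists below the thresholds.

(ii) For complete models of compactly localized problems with $p\ge3$, the least number of variables is either $k(p-1)$ or $k(p-1)+1$. We have not decided between these values. We make no sharpness claim for $p=2$.
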